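# A short proof of the clique facet theorem for double-assignment plant location with co-location

Claude

*Autonomous unpublished manuscript*

## Abstract

Marín and Pelegrín determined the clique facets of a set packing formulation of plant location in which every client uses two facilities and tied clients must share one. We give a shorter proof. Each allocation variable is read as a partial function from facilities to clients, and a clique of such variables is obtained by gluing these functions together. The argument also shows that every listed inequality is a facet when there are at least three candidate facilities. In addition, we show that the clique facets involving a given pair of tied clients, and no other client, can be separated by one minimum cut computation.

*Keywords:* Discrete Location, Set Packing, Clique Facets, Partial Functions, Minimum Cut

## 1. Introduction

The Simple Plant Location Problem asks which facilities to open and how to allocate clients to them. It can be written as a set packing problem, and many of its facets have been found by studying the associated conflict graph [1, 2, 3]. The same approach applies to variants with side constraints, such as the one in which certain clients may not share a facility [4]. Approximation algorithms for related restrictions appear in [5].

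Marín and Pelegrín [6] introduced the double-assignment plant location problem with co-location (DPLP). Here each client is allocated to two facilities, and certain pairs of clients must have a facility in common. Their main result [6, Theorem 1] lists the clique facets of a three-indexed formulation. Their proof divides the cliques of allocation variables according to the number of clients involved. When there are several clients, it attaches a set of facilities to each and identifies the clique through two arguments by contradiction. The converse is treated for two clients by a separate case analysis [6, Proposition 2]. This is the only proof known to us. We have not examined the full texts of Pelegrín's related thesis [7] and later article [8].

Our proof rests on the fact that partial functions which agree pairwise have a common extension. This is folklore, also known as the Helly property of subcubes. For a recent use of graphs on partial assignments, with disagreement as the adjacency relation, see [9]. What we add is the observation that conflicts between allocation variables of the DPLP are governed by *agreement* of partial functions.

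This note provides:

(i) a proof of the theorem of [6] with no distinction on the number of clients and no auxiliary lemma, which also gives the converse when there are at least three facilities;

(ii) the extension to multiple assignment anticipated in [6, Section 7], provided that no client requires all the facilities;

(iii) exact polynomial separation of the clique facets with two clients, which corrects a hardness claim in [6].

Section 2 recalls the model. Section 3 contains the proof, and Section 4, which the proof does not use, deals with separation. Section 5 concludes.

## 2. Problem statement and formulation

Let $I=\{1,\dots,n\}$ be the clients and $J=\{1,\dots,m\}$, with $m\ge 2$, the candidate facilities. Two clients are *tied* if they are adjacent in a given simple graph $G_T=(I,E_T)$. The letters $P$ and $Q$ denote two-element subsets of $J$.

The formulation of [6] has a binary variable $y_j$, equal to one if facility $j$ stays closed, and a binary variable $z_{iP}$, equal to one if client $i$ is served by the pair $P$. Its constraints, numbered (7)–(9) in [6], are

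$$\sum_{P} z_{iP}\le 1 \qquad \forall i\in I, \tag{1}$$

$$y_j+\sum_{P\ni j} z_{iP}\le 1 \qquad \forall i\in I,\ \forall j\in J, \tag{2}$$

$$z_{iP}+\sum_{Q:\,Q\cap P=\emptyset} z_{i'Q}\le 1 \qquad \forall (i,i')\in E_T,\ \forall P. \tag{3}$$

The objective function, which penalizes unallocated clients, plays no role here. Let $\mathcal B$ be the convex hull of the binary solutions of (1)–(3).

The *conflict graph* $G$ has a node for each variable, two nodes being adjacent when they occur in a common constraint. Its edges therefore join

- **(a)** $z_{iP}$ and $z_{iQ}$, when $P\neq Q$;
- **(b)** $y_j$ and $z_{iP}$, when $j\in P$;
- **(c)** $z_{iP}$ and $z_{i'Q}$, when $i$ and $i'$ are tied and $P\cap Q=\emptyset$.

The binary solutions of (1)–(3) are the incidence vectors of the stable sets of $G$.

## 3. Clique facets

A set of nodes is *complete* if its members are pairwise adjacent. As in [6], a *clique* is an inclusion-maximal complete set. Padberg [10] showed that, for a nonempty complete set $C$ in any graph, the inequality $\sum_{v\in C}x_v\le 1$ defines a facet of the stable set polytope if and only if $C$ is a clique. These facets are the *clique facets*, so our task is to list the cliques of $G$.

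We read $z_{iP}$ as the function with domain $P$ and constant value $i$.

**Example 1.** Let $m=5$, and let $a$ and $b$ be tied clients. The adjacent nodes $z_{a\{1,2\}}$ and $z_{b\{3,4\}}$ are the partial functions $(a,a,\cdot,\cdot,\cdot)$ and $(\cdot,\cdot,b,b,\cdot)$. Both are restrictions of $(a,a,b,b,a)$. Collecting all the nodes that are restrictions of this function gives

$$z_{a\{1,2\}}+z_{a\{1,5\}}+z_{a\{2,5\}}+z_{b\{3,4\}}\le 1.$$

**Theorem 1.** *For $m\ge3$, the clique facets of $\mathcal B$ are exactly the inequalities (2) and*

$$\sum_{i\in K}\ \sum_{P\subseteq J_i} z_{iP}\le 1, \tag{4}$$

*where $K$ is a nonempty set of pairwise tied clients and $(J_i)_{i\in K}$ is a partition of $J$ into sets of at least two elements. For $m=2$, they are exactly the inequalities (2).*

Family (4) is family (17) of [6], and its members with $|K|=1$ are the constraints (1). Thus Theorem 1 contains [6, Theorem 1].

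*Proof.* Rules (a) and (c) merge into one:

> $(*)$ Two distinct $z$-nodes are adjacent if and only if they agree wherever both are defined and their values are equal or tied.

Call $\varphi:J\to I$ a *labelling* if its distinct values are pairwise tied and each is taken at least twice. Labellings correspond to the partitions in the statement through $J_i=\varphi^{-1}(i)$. The variables in (4) then form the set $C_\varphi$ of $z$-nodes that are restrictions of $\varphi$. This set is complete by $(*)$.

*Step 1: the cliques containing $y_j$ are given by (2).* The neighbours of $y_j$ are the $z$-nodes defined at $j$. By $(*)$, two of them are adjacent exactly when they have the same value. So there is one clique through $y_j$ for each client $i$, and it consists of the variables in (2).

*Step 2: every clique $C$ of $z$-nodes is some $C_\varphi$.* By $(*)$, the members of $C$ glue into one function on a subset of $J$, whose distinct values are pairwise tied and are each taken at least twice. Send all remaining facilities to one of these values. The result is a labelling $\varphi$ with $C\subseteq C_\varphi$, and maximality gives $C=C_\varphi$.

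*Step 3: $C_\varphi$ is a clique if and only if $m\ge3$.* The domains of the members of $C_\varphi$ cover $J$. Hence a $z$-node that agrees with all of them is a restriction of $\varphi$, and already belongs to $C_\varphi$. A node $y_j$ is adjacent to all the members exactly when all are defined at $j$. In that case they all have value $\varphi(j)$, so $\varphi$ is constant and every pair contains $j$, that is, $m=2$. Conversely, for $m=2$ the node $y_1$ is adjacent to every $z$-node. $\square$

**Corollary 1.** *Constraints (2) are always facets of $\mathcal B$. Constraints (1) are facets if and only if $m\ge3$, and each constraint (3) is a facet if and only if $m\ge4$.*

*Proof.* The first two claims are contained in Theorem 1. For $m\ge 4$, constraint (3) is (4) with $K=\{i,i'\}$, $J_i=P$ and $J_{i'}=J\setminus P$. For $m\le3$ it reads $z_{iP}\le1$, and $\{z_{iP}\}$ is not a clique, by (b). $\square$

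**Remark 1.** Step 1 is essentially the argument of [6], and the fibres of $\varphi$ grow out of the sets $J_i$ used there. The savings are in the other two steps. The inclusion $C\subseteq C_\varphi$ replaces the distinction between one and several clients, as well as both arguments by contradiction. The observation that $C_\varphi$ covers $J$ replaces the case analysis of [6, Proposition 2], and it works for any number of clients.

**Remark 2.** Suppose that client $i$ requires $r_i$ facilities, where $1\le r_i<m$, and that tied clients must still share one. Write (1)–(4) with the sets attached to client $i$ ranging over the $r_i$-subsets of $J$. Rules (a)–(c) are unchanged, and the proof applies once a labelling is required to take each of its values $i$ at least $r_i$ times. The exception in Step 3 would need every $r_i$-subset to contain $j$, which $r_i<m$ excludes. The clique facets are therefore exactly (2) and (4), now with $|J_i|\ge r_i$.

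## 4. Clique separation

For a fixed tied pair, separating (4) amounts to choosing a best labelling with two values. The classical reduction of quadratic binary problems to minimum cuts, due in this form to Picard and Ratliff [11], applies.

**Proposition 1.** *Let $m\ge 4$, let $(i_1,i_2)\in E_T$, and let $\bar z\ge0$ be a rational vector satisfying (1). One minimum cut computation on $m+2$ nodes either finds a most violated inequality (4) with $K=\{i_1,i_2\}$ or shows that none is violated.*

*Proof.* Put $a_P=\bar z_{i_1P}$, $b_P=\bar z_{i_2P}$ and $W=\sum_P(a_P+b_P)$. For $S\subseteq J$ let

$$F(S)=\sum_{P\subseteq S}a_P+\sum_{P\subseteq J\setminus S}b_P .$$

Build an undirected network on $J\cup\{s,t\}$ with the following nonnegative capacities:

- $\sum_{P\ni j}a_P$ on the edge $sj$;
- $\sum_{P\ni j}b_P$ on the edge $jt$;
- $a_{\{j,k\}}+b_{\{j,k\}}$ on the edge $jk$.

Consider the cut with source side $S\cup\{s\}$. If $P\subseteq S$, then $a_P$ is not counted in its capacity. Otherwise $a_P$ is counted exactly twice: on two edges at $s$ if $P\cap S=\emptyset$, and on one edge at $s$ and the edge $P$ if $|P\cap S|=1$. The same holds for $b_P$ with the sides exchanged. The capacity is thus $2(W-F(S))$, so a minimum cut maximizes $F$.

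If $S$ or $J\setminus S$ has fewer than two elements, one of the sums in $F(S)$ is empty, and (1) gives $F(S)\le1$. Hence, if the maximum exceeds one, a maximizer is an admissible partition and gives a most violated inequality. Otherwise no inequality is violated. $\square$

**Remark 3.** This separation problem is stated to be NP-hard in [6, Corollary 2]. The reduction behind that statement [6, Proposition 3] concerns a graph problem with weights of arbitrary sign. It uses weights $-c_jc_k$, where the $c_j$ form an instance of PARTITION. In separation the weights are coordinates of $\bar z$ and cannot be negative. The proposition is unaffected, but the corollary does not follow from it, and fails unless $\mathrm P=\mathrm{NP}$. Even when no inequality is violated, the best admissible partition can be found in polynomial time, by fixing two facilities on each side of the cut in all $O(m^4)$ ways.

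## 5. Conclusions

Once allocation variables are read as partial functions, the cliques of the DPLP conflict graph come either from a location variable or from a labelling of the facilities by pairwise tied clients. This gives a short proof of the theorem of Marín and Pelegrín, together with its converse for $m\ge3$. The facets with two clients can be separated exactly by minimum cuts. We have not studied separation for three or more clients, nor compared the exact method computationally with the heuristic of [6].
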